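# Kernel Quadrature with Precomputed Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested kernel quadrature integrates against a new distribution at every outer sample. To keep this affordable, Chen, Naslidnyk and Briol (2025) store one weight vector and move only the nodes, through a change of variable. We ask whether weights chosen without knowledge of the distribution can match weights adapted to it. For finite smoothness they can: the weights $w_n\propto e^{-N/n}$ attain the optimal deterministic and randomised rates for every distribution and every kernel with polynomial spectral decay. We characterise all positive weights with this property, and we determine the randomised Sobolev error of every positive weight vector up to constants. For the Gaussian kernel, fixing positive weights in advance multiplies the number of nodes needed for accuracy $\Delta$ by a factor of exact order $\log(1/\Delta)$.

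## 1 Introduction

Let $\mathbb Q$ be a distribution on $\Theta$ and let $\mathbb P_\theta$ be a family of distributions on $\mathcal X$. A nested expectation is a quantity of the form
$$I=\mathbb E_{\theta\sim\mathbb Q}[F(\theta)],\qquad F(\theta)=f(J(\theta)),\qquad J(\theta)=\mathbb E_{X\sim\mathbb P_\theta}[g(X,\theta)].$$
*Nested kernel quadrature (NKQ)* (Chen et al., 2025) estimates $J$ at $T$ values of $\theta$ with $N$-point kernel quadrature rules, and combines the results with a further rule. Each inner rule needs its own kernel mean embedding and its own linear solve.

In two of their three applications, Chen et al. avoid this with a *change of variable trick*. They compute weights once, for the uniform distribution, and transport the nodes to each target. They note that their guarantee may then be lost, since the transformed integrand need not be smooth. One might hope to repair this with a better transport map. However, no map changes the weights. This raises the following question.

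> *Which weight vectors can serve every distribution, if the nodes are placed as well as possible? Is anything lost by fixing the weights first?*

Known rules with optimal rates for general distributions adapt their weights to the distribution. Known results on prescribed weights concern either particular regular targets or equal weights. For arbitrary targets, we know of no earlier guarantee faster than $N^{-1}$ with weights fixed in advance.

We answer the question in Section 4, using a construction presented in Section 3. What matters is the ratio between each weight and the total of the weights below it. Nearly equal weights, which are natural for the uniform distribution, cannot beat $N^{-1}$ under any change of variable, however smooth the integrand. Suitably tapered weights lose only a constant factor for kernels of finite smoothness. For the Gaussian kernel a loss is unavoidable, and we find its order.

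## 2 Background

**Notation.** We write $\pi(h)=\int h\,d\pi$. A kernel $k$ always has a separable reproducing kernel Hilbert space (RKHS) $\mathcal H$ of measurable functions, with norm $\|\cdot\|$. We assume $\int k(x,x)\,d\pi<\infty$ and denote by $\varrho_1\ge\varrho_2\ge\cdots$ the eigenvalues of the integral operator of $k$ on $L_2(\pi)$. A Sobolev kernel of smoothness $s>d/2$ has $\mathcal H$ norm-equivalent to $W_2^s(\mathcal X)$. The symbols $\lesssim$ and $\asymp$ hide constants independent of $N$, $T$, $\Delta$ and the target distribution.

**Kernel Quadrature and the Change of Variable Trick.** The error of a rule and its maximum mean discrepancy are
$$\mathcal E(h)=\sum_{n=1}^Nw_nh(x_n)-\pi(h),\qquad \mathrm{MMD}=\sup_{\|h\|\le1}|\mathcal E(h)|.$$
For Sobolev kernels and uniform $\pi$ on $[0,1]^d$, the best possible MMD has order $N^{-s/d}$. The best root mean squared error of a randomised rule, uniformly over $\|h\|\le1$, has order $N^{-s/d-1/2}$ (Novak, 1988).

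The trick stores weights $w_{1:N}$ and distinct points $u_{1:N}\in(0,1)^d$. It then sets $x_n=\Phi(u_n)$, where $\Phi$ pushes the uniform distribution forward to $\pi$. Optimising over measurable $\Phi$ is the same as optimising over the nodes. If $d\ge2$ and one such $\Phi$ is a diffeomorphism, then any distinct nodes in its image are also reached by a smooth map. This is because volume-preserving diffeomorphisms act transitively on $N$-tuples of distinct points (Boothby, 1969).

**Existing Results on Constrained Weights.** Hayakawa et al. (2022) obtained spectral bounds with positive weights. Neumayer et al. (2026) showed that positive weights attain the optimal order in terms of the spectrum. In both works the weights depend on $\pi$.

The closest work to ours is Ehler et al. (2021), which builds on Bondarenko et al. (2013). It shows that any prescribed weights of size $O(1/N)$ admit cubature formulas of optimal strength for the volume measure of a compact manifold. Our results show that, once the target is arbitrary, it is the *small* weights that decide the rate.

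For equal weights and general targets, kernel thinning gives MMD of order $N^{-1}$ up to logarithms for smooth kernels (Dwivedi and Mackey, 2021). Colasanto et al. (2026) give sharp equal-weight rates for power kernels and regular targets. Obstructions to equal weights caused by regions of small mass go back to Bernstein; see Peled (2010). Xu and Berger (2019) study prescribed weights on the line in the Wasserstein distance.

## 3 Quadrature with Precomputed Weights

A *weight vector* satisfies $0<w_1\le\dots\le w_N$ and $\sum_nw_n=1$. We measure its quality by
$$D(w)=\sup_\pi\ \inf_{x_{1:N}}\mathrm{MMD},\qquad R(w)=\sup_\pi\ \inf_{X_{1:N}}\ \sup_{\|h\|\le1}\big(\mathbb E\,\mathcal E(h)^2\big)^{1/2}.$$
Here $\pi$ ranges over all distributions on $\mathcal X$, and $X_{1:N}$ over random nodes in $\mathcal X$ with any joint law. A lower bound on $D$ or $R$ therefore applies to every change of variable.

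Our results are expressed through
$$W_n=\sum_{i\le n}w_i,\qquad m_n=\frac{W_n}{w_n}\in[1,n],\qquad V(m)=\sum_{n:\,m_n\le m}w_n^2 .$$

**Placing the Nodes.** We place the weights one at a time, starting with the largest. Just before $w_n$ is placed, a positive measure of mass $W_n$ remains to be represented. We draw $X_n$ and then adjust this remainder, by ridge regression, to compensate for the new atom. The remainder must stay positive, which allows about $m_n$ features to be compensated. Thus $m_n$ is the resolution available to the weight $w_n$. Appendix A gives the exact update.

**Nested Estimator.** Given weight vectors $w^{\mathcal X}$ and $w^\Theta$, we place $\theta_{1:T}$ for $\mathbb Q$. Independently for each $t$, we then place $x^{(t)}_{1:N}$ for $\mathbb P_{\theta_t}$. The estimator is
$$\hat I=\sum_{t=1}^Tw_t^\Theta\, f\Big(\sum_{n=1}^Nw_n^{\mathcal X}\,g(x_n^{(t)},\theta_t)\Big).\tag{1}$$

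The construction borrows two ideas. Rounding by a martingale that protects chosen moments underlies balanced sampling (Deville and Tillé, 2004) and the Gram–Schmidt walk (Bansal et al., 2018). To keep the remainder positive, we adapt the leverage-reducing reweighting of Cohen et al. (2015). Tapered weights also appear in weighted Birkhoff averages, where the nodes are quasiperiodic orbits (Das et al., 2017).

## 4 Theoretical Results

Our first result identifies the weights that serve all distributions and all kernels of finite smoothness at once.

**Theorem 1 (Universal weights).** *For each $N$, let a weight vector of length $N$ be given. The following are equivalent.*

1. *For every $p>0$, $\ \sup_N\sum_{n=1}^N w_n(N/m_n)^p<\infty$.*
2. *For every $a>1/2$ there is a constant $C_a$ with the following property. For every $N$, every domain and kernel, and every $\pi$ with $\varrho_j\le Aj^{-2a}$ for all $j$, there are random nodes such that, for all $h\in\mathcal H$,*
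$$\mathbb E\,\mathcal E(h)=0,\qquad \mathbb E\,\mathrm{MMD}^2\le C_aAN^{-2a},\qquad \mathbb E\,\mathcal E(h)^2\le C_aAN^{-2a-1}\|h\|^2 .$$
3. *For every $s>1/2$, $D(w)=O(N^{-s})$ on $W_2^s([0,1])$.*

*The weights $w_n^\star\propto e^{-N/n}$ satisfy these conditions.*

By the Sobolev lower bounds in Section 2, neither exponent in statement 2 can be improved, even with weights adapted to $\pi$. Statement 3 says that universality can be tested on the unit interval.

**Corollary 1 (Nested expectations).** *Let $\mathcal X$ and $\Theta$ be unit cubes, and let $a=s_{\mathcal X}/d_{\mathcal X}>1/2$ and $b=s_\Theta/d_\Theta>1/2$. Let $\mathbb Q$ be any distribution and $\mathbb P_\theta$ any Markov kernel. Suppose that $\sup_\theta\|g(\cdot,\theta)\|_{W_2^{s_{\mathcal X}}}$, $\|F\|_{W_2^{s_\Theta}}$ and the Lipschitz constant of $f$ are at most $S$. Use $w^\star$ in both stages of (1). Then there are nodes, independent of $f$ and $g$, with*
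$$|\hat I-I|\lesssim N^{-a}+T^{-b}.$$
*If also $|f''|\le S$, there are random nodes, independent of $f$ and $g$, with*
$$\big(\mathbb E|\hat I-I|^2\big)^{1/2}\lesssim T^{-b-1/2}+T^{-1/2}N^{-a-1/2}+N^{-2a-1}.$$
*Root mean squared error $\Delta$ then costs $O\big(\Delta^{-\frac{2(2a+2b+1)}{(2a+1)(2b+1)}}\big)$ evaluations of $g$.*

The first bound is the rate of Chen et al. (2025), now with stored weights, no logarithms and no assumption on densities. The cost exponent of the second is always below both $2$ and their $1/a+1/b$. Unlike theirs, our nodes are not i.i.d. We do not claim that this cost is minimal among all estimators, since multilevel methods can improve on double-loop rules under further assumptions (Bartuska et al., 2024).

We next determine the error of an arbitrary weight vector.

**Theorem 2 (Sobolev kernels).** *Let $k$ be a Sobolev kernel of smoothness $s$ on $[0,1]^d$, and let $a=s/d$. For every $N$ and every weight vector,*
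$$R(w)^2\asymp\max_{m\in\mathbb N_+}m^{-2a}V(m),$$
$$\max_{m\in\mathbb N_+}m^{1-2a}V(m)\ \lesssim\ D(w)^2\ \lesssim\ \sum_{n=1}^Nw_n^2m_n^{1-2a}.$$
*The constants depend only on $k$. The two bounds on $D(w)^2$ differ by at most a factor $O(\log 2N)$.*

Taking $m=1$ gives $D(w)\gtrsim w_1$ and $R(w)\gtrsim w_1$. The smallest stored weight is thus a floor on the accuracy.

Finally, we show that for the Gaussian kernel no choice of stored positive weights is free.

**Theorem 3 (Gaussian kernel).** *Let $k(x,y)=\exp(-|x-y|^2/2\gamma^2)$ on $[0,1]^d$. Put $L=\log(1/\Delta)$ and $\Lambda=L/\log L$. As $\Delta\to0$, the least $N$ for which every $\pi$ admits a rule with $\mathrm{MMD}\le\Delta$ is*

1. *of order $\Lambda^d$ if the weights may depend on $\pi$, whether they are positive or signed;*
2. *of order $L\Lambda^d$ if one positive weight vector must serve all $\pi$;*
3. *of order at least $\Lambda^{d+1}$ if one real vector must serve all $\pi$ and the nodes lie in the support of $\pi$.*

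A continuous change of variable places its nodes in the support. Part 3 therefore covers stored kernel quadrature weights of any sign. The order in part 2 is that of the metric entropy of the Gaussian RKHS ball (Kühn, 2011).

| Weights | Sobolev, MMD | Sobolev, randomised | Gaussian kernel, MMD |
|---|---|---|---|
| Adapted to $\pi$ | $\Delta^{-1/a}$ | $\Delta^{-1/(a+1/2)}$ | $\Lambda^d$ |
| Equal | $\Delta^{-\max(1,1/a)}$ for $a\ne1$ | $\Delta^{-1}$ | $\Delta^{-1}$ |
| **Best fixed positive** | $\Delta^{-1/a}$ | $\Delta^{-1/(a+1/2)}$ | $L\Lambda^d$ |

*Table 1: Order of the number of nodes needed for error $\Delta$, uniformly over distributions on the cube.*

**Remark 1 (Smooth targets).** Our lower bounds use some atomic distributions. Replacing $\pi$ by $\pi'$ changes either error by at most the MMD between $\pi$ and $\pi'$. Hence $D$ and $R$ on the cube are unchanged if $\pi$ is restricted to smooth positive densities. We make no such claim for densities with a common positive lower bound.

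## 5 Examples

**Polynomial Tapers.** Let $w_n\propto n^{r-1}$ with $r\ge1$. Then $m_n\asymp n$ and $V(m)\asymp\min(m,N)^{2r-1}N^{-2r}$. Theorem 2 gives
$$R(w)\asymp N^{-\min(r,\,a+1/2)},\qquad D(w)\asymp N^{-\min(r,\,a)}\quad(\text{the latter for }r\ne a).$$
The case $r=1$ includes normalised kernel quadrature weights for a shift-invariant periodic kernel on a lattice, which are equal by symmetry. Chen et al. apply the trick with Matérn-$\frac12$ kernels, for which $a\le1$. The barrier $N^{-1}$ on the MMD binds only for smoother kernels.

**Gaussian Targets.** The floor $w_1$ persists, up to a logarithm, for a single natural target. Let $\pi$ be the standard Gaussian distribution and $\mathcal H=W_2^s(\mathbb R^d)$. For small $w_1$, every choice of nodes has
$$\mathrm{MMD}\gtrsim w_1\big(\log(1/w_1)\big)^{-(2s-d)/4}.$$

To see this, fix a nonzero smooth compactly supported $\beta$ with values in $[0,1]$. Put $\psi=\beta(\ell(\cdot-z))$ with $|z|=\ell\ge1$. The density varies by a bounded factor on the support of $\psi$, so $\pi(\psi^2)\ge c\,\pi(\psi)$ for a constant $c\in(0,1]$. By continuity we can choose $\ell\lesssim\sqrt{\log(1/w_1)}$ so that $p:=\pi(\psi)=cw_1/16$.

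If $|\mathcal E(\psi)|<p$, then every node has $\psi(x_n)<2p/w_1=c/8$. In that case $\sum_nw_n\psi(x_n)^2<cp/4$, so $|\mathcal E(\psi^2)|\ge cp/2$. Both $\psi$ and $\psi^2$ have norm $\lesssim\ell^{s-d/2}$, which proves the bound.

## 6 Conclusion

For kernels of finite smoothness, quadrature weights need not depend on the distribution, the kernel or the dimension, provided that they are suitably tapered. For the Gaussian kernel, fixing positive weights costs one logarithmic factor in the number of nodes.

Three problems remain. First, our bounds count function evaluations. The construction of the nodes uses integrals against $\pi$, and we do not claim that it is cheap. Second, the bounds on $D(w)$ can differ by a factor $\sqrt{\log N}$ at critical tapers. Third, we have no analogue of Theorem 2 for signed weights.

## References

- Bansal, N., Dadush, D., Garg, S. and Lovett, S. (2018). The Gram–Schmidt walk: a cure for the Banaszczyk blues. *STOC*.
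- Bartuska, A., Carlon, A. G., Espath, L., Krumscheid, S. and Tempone, R. (2024). Multilevel randomized quasi-Monte Carlo estimator for nested integration. arXiv:2412.07723.
- Bondarenko, A., Radchenko, D. and Viazovska, M. (2013). Optimal asymptotic bounds for spherical designs. *Ann. of Math.* 178.
- Boothby, W. M. (1969). Transitivity of the automorphisms of certain geometric structures. *Trans. AMS* 137.
- Chen, Z., Naslidnyk, M. and Briol, F.-X. (2025). Nested expectations with kernel quadrature. *ICML*. arXiv:2502.18284.
- Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015). Uniform sampling for matrix approximation. *ITCS*. arXiv:1408.5099.
- Colasanto, F., Focardi, M., Fornasier, M. and Mattesini, F. (2026). Sharp rates of MMD empirical estimation with power kernels. arXiv:2605.18497.
- Das, S., Saiki, Y., Sander, E. and Yorke, J. A. (2017). Quantitative quasiperiodicity. *Nonlinearity* 30.
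- Deville, J.-C. and Tillé, Y. (2004). Efficient balanced sampling: the cube method. *Biometrika* 91.
- Dwivedi, R. and Mackey, L. (2021). Kernel thinning. *COLT*.
- Ehler, M., Etayo, U., Gariboldi, B., Gigante, G. and Peter, T. (2021). Asymptotically optimal cubature formulas on manifolds for prefixed weights. *J. Approx. Theory*. arXiv:1810.01106.
- Hayakawa, S., Oberhauser, H. and Lyons, T. (2022). Positively weighted kernel quadrature via subsampling. *NeurIPS*. arXiv:2107.09597.
- Kühn, T. (2011). Covering numbers of Gaussian reproducing kernel Hilbert spaces. *J. Complexity* 27.
- Neumayer, S., Schäfer, M. and Ullrich, T. (2026). Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699.
- Novak, E. (1988). *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer.
- Peled, R. (2010). Simple universal bounds for Chebyshev-type quadratures. *J. Approx. Theory*. arXiv:0903.4625.
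- Xu, C. and Berger, A. (2019). Best finite constrained approximations of one-dimensional probabilities. *J. Approx. Theory* 244.

---

# Supplementary Material

## A Placing the Nodes

The following lemma places one weight.

**Lemma 1.** *Let $\nu$ be a probability measure, $\varepsilon\in(0,1]$ and $M=\max\{1,\lfloor1/(10\varepsilon)\rfloor\}$. Let $\phi=(\phi_j)_{j\ge1}:\mathcal X\to\ell_2$ be measurable, with $\nu(|\phi|^2)<\infty$ and $\sum_{j\ge M}\nu(\phi_j^2)\le M$. Define*
$$\mathcal K(h)=\inf_{c\in\mathbb R,\ v\in\ell_2}\Big\{\|h-c-\langle v,\phi\rangle\|_{L_2(\nu)}^2+|v|^2\Big\}.$$
*There are a random point $X$ and a random probability measure $\nu'\le2\nu$ such that $\xi=\varepsilon\delta_X+(1-\varepsilon)\nu'-\nu$ satisfies, for all $h\in L_2(\nu)$,*
$$\mathbb E\,\xi(h)=0,\qquad\mathbb E\,\xi(h)^2\le2\varepsilon^2\mathcal K(h).$$

*Proof.* If $M=1$, take $X\sim\nu$ and $\nu'=\nu$. Since $\nu(|\phi|^2)\le1$, we have $\mathrm{Var}_\nu(h)\le2\mathcal K(h)$, as required. Otherwise $10M\varepsilon\le1$, and we proceed in three steps.

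*Step One: leverage.* Put $\bar\phi=(1,\phi)$. For measurable $u:\mathcal X\to[0,1]$ with $\nu(u=1)\ge1/2$, define operators on $\mathbb R\oplus\ell_2$ by
$$\Sigma_u=\int u\,\bar\phi\otimes\bar\phi\,d\nu,\qquad\Gamma_u=\mathrm{diag}(0,\mathrm{Id})+\Sigma_u .$$
The quadratic form of $\Gamma_u$ at $(c,v)$ is $|v|^2+\nu(u(c+\langle v,\phi\rangle)^2)$. Moreover,
$$c^2/2\le2\nu\big(u(c+\langle v,\phi\rangle)^2\big)+2|v|^2\nu(|\phi|^2).$$
Hence $\Gamma_u^{-1}$ exists and is bounded uniformly in $u$. Let $\ell_u=\langle\bar\phi,\Gamma_u^{-1}\bar\phi\rangle$. We claim that
$$\nu(u\ell_u)=\operatorname{tr}\big(\Gamma_u^{-1/2}\Sigma_u\Gamma_u^{-1/2}\big)\le2M.\tag{A.1}$$

Let $Y$ be the closed span of the coordinates $j\ge M$, which has codimension $M$. Let $\Sigma_Y$ be the compression of $\Sigma_u$ to $Y$. The compression of the operator in (A.1) to $\Gamma_u^{1/2}Y$ has trace $\operatorname{tr}((\mathrm{Id}+\Sigma_Y)^{-1}\Sigma_Y)\le\operatorname{tr}\Sigma_Y\le M$. The operator has norm at most one, so the $M$-dimensional orthogonal complement contributes at most $M$. This proves (A.1).

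*Step Two: reweighting.* Set $u_0=1$ and $u_{t+1}=\min\{1,4M/\ell_{u_t}\}$. We check by induction that $u_{t+1}\le u_t$ and $\nu(u_{t+1}=1)\ge1/2$. The first property holds because decreasing $u$ decreases $\Gamma_u$ and so increases $\ell_u$. For the second, on $\{u_{t+1}<1\}$ we have $u_t\ell_{u_t}\ge u_{t+1}\ell_{u_t}=4M$. By (A.1) and Markov's inequality, this set has measure at most $1/2$.

Let $u=\lim_tu_t$. Dominated convergence gives $\Gamma_{u_t}\to\Gamma_u$ in norm. Therefore
$$\nu(u=1)\ge1/2,\qquad u\ell_u\le4M\ \text{ everywhere}.\tag{A.2}$$

*Step Three: the update.* Let $\rho=\nu(\cdot\mid u=1)$, so that $\rho\le2u\nu$. Draw $X\sim\rho$ and define
$$z(y)=u(y)\big\langle\bar\phi(X)-\rho(\bar\phi),\,\Gamma_u^{-1}\bar\phi(y)\big\rangle,\qquad(1-\varepsilon)\nu'=\nu-\varepsilon\rho-\varepsilon z\nu .$$
By Cauchy–Schwarz and (A.2), $|z|\le8M$. Since $10M\varepsilon\le1$, it follows that $0\le\nu'\le2\nu$.

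Let $Ph=\langle\Gamma_u^{-1}\nu(uh\bar\phi),\bar\phi\rangle$. This is the fit $c+\langle v,\phi\rangle$ that minimises $\nu(u(h-c-\langle v,\phi\rangle)^2)+|v|^2$. In particular $P1=1$ and $\nu(u(h-Ph)^2)\le\mathcal K(h)$. By the definition of $z$,
$$\nu(zh)=Ph(X)-\rho(Ph).$$
Taking $h=1$ shows that $\nu'$ has mass one. For general $h$ we obtain
$$\xi(h)=\varepsilon\big[(h-Ph)(X)-\rho(h-Ph)\big].$$
This has mean zero and second moment at most $\varepsilon^2\rho((h-Ph)^2)\le2\varepsilon^2\mathcal K(h)$. ∎

We now iterate the lemma. The rest of this appendix does not use that the weights are sorted. Put $M_n=\max\{1,\lfloor m_n/10\rfloor\}$, so that $m_n/20\le M_n\le m_n$.

Start from $\nu_N=\pi$. For $n=N,\dots,1$, apply Lemma 1 to $\nu_n$ with $\varepsilon=1/m_n$, obtaining $X_n$, $\nu_{n-1}$, $\xi_n$ and $\mathcal K_n$. The features may depend on $n$ and on $\nu_n$. All objects are explicit measurable functions of the earlier nodes, and $\nu_n\le2^N\pi$ ensures integrability. With $W_0=0$,
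$$W_n\xi_n=w_n\delta_{X_n}+W_{n-1}\nu_{n-1}-W_n\nu_n .$$
Hence $\mathcal E(h)=\sum_nW_n\xi_n(h)$ is a sum of martingale differences, and
$$\mathbb E\,\mathcal E(h)=0,\qquad\mathbb E\,\mathcal E(h)^2\le2\sum_nw_n^2\,\mathbb E\,\mathcal K_n(h).\tag{A.3}$$
Summing only over indices above $n$ and taking expectations also gives $W_n\,\mathbb E\,\nu_n\le\pi$.

**Proposition 1.** *Suppose that $k(x,y)=\sum_je_j(x)e_j(y)$ with measurable $e_j$, and put $r_M=\sum_{j\ge M}e_j^2$. Let $t_n>0$ satisfy $t_n\ge\min\{\sup r_{M_n},\ \pi(r_{M_n})/W_n\}$. Then there are random nodes such that, for all $h\in\mathcal H$, $\mathbb E\,\mathcal E(h)=0$ and*
$$\mathbb E\,\mathcal E(h)^2\le4\|h\|^2\sum_n\frac{w_n^2t_n}{M_n},\qquad\mathbb E\,\mathrm{MMD}^2\le8\sum_nw_n^2t_n .$$

*Proof.* At step $n$, take $\phi_j=e_j/\sqrt{\lambda_n}$ with $\lambda_n=(\nu_n(r_{M_n})+t_n)/M_n$. These features satisfy the hypothesis of Lemma 1, and $\mathbb E\lambda_n\le2t_n/M_n$.

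Every $h\in\mathcal H$ can be written as $\sum_jv_je_j$ with $|v|=\|h\|$. Hence $\mathcal K_n(h)\le\lambda_n\|h\|^2$, and (A.3) gives the first bound.

Next, $\mathcal K_n(e_j)\le\min\{\lambda_n,\nu_n(e_j^2)\}$, so $\sum_j\mathcal K_n(e_j)\le2M_n\lambda_n$. Since $\mathrm{MMD}^2=\sum_j\mathcal E(e_j)^2$, (A.3) gives the second bound. ∎

## B An Obstruction from Light Atoms

The next lemma shows that heavy weights cannot imitate a light atom, wherever they are placed.

**Lemma 2.** *Let $G:\mathcal X\to[\kappa,1]$ with $\kappa>0$. Let $\psi_1,\dots,\psi_K\ge0$ satisfy $\sum_j\psi_j\le1$, and let $z_0,\dots,z_K$ be points with $\psi_j(z_i)=\delta_{ij}$. Suppose that $n$ and $\alpha>0$ satisfy*
$$\frac{8W_{n-1}}{\kappa K}\le\alpha\le\min\Big\{\frac1K,\frac{\kappa w_n}4\Big\},$$
*and let $\pi=(1-K\alpha)\delta_{z_0}+\alpha\sum_{j\ge1}\delta_{z_j}$. For any nodes, at least $K/2$ indices $j$ satisfy*
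$$\max\{|\mathcal E(G\psi_j)|,|\mathcal E(G\psi_j^2)|\}\ge\kappa\alpha/4 .$$

*Proof.* We have $\sum_j\sum_{i<n}w_i\psi_j(x_i)\le W_{n-1}\le K\kappa\alpha/8$. So at least $K/2$ indices satisfy $\sum_{i<n}w_i\psi_j(x_i)\le\kappa\alpha/4$. Fix such a $j$. Both test functions have integral $p=\alpha G(z_j)\in[\kappa\alpha,\alpha]$.

Suppose that both errors are smaller than $p/4$ in absolute value. With $y_i=w_iG(x_i)\psi_j(x_i)$, this gives
$$\sum_{i\ge n}y_i<\frac{5p}4,\qquad\sum_{i\ge n}y_i\psi_j(x_i)>\frac p2 .$$
For $i\ge n$ we have $w_i\ge w_n$, so $\psi_j(x_i)\le y_i/(\kappa w_n)\le5/16$. The second sum is then at most $25p/64<p/2$, a contradiction. ∎

## C Proof of Theorem 2

By the Sobolev extension theorem, $W_2^s([0,1]^d)$ consists of the restrictions of $W_2^s$ functions on the torus $\mathbb R^d/(3\mathbb Z)^d$. Let $\chi_j$ be the sines and cosines on this torus, ordered by frequency. Up to equivalence of norms, we may assume that $k=\sum_jj^{-2a}\chi_j\otimes\chi_j$. Every $h\in\mathcal H$ then has an expansion $\sum_j\hat h_j\chi_j$ with $\sum_jj^{2a}\hat h_j^2=\|h\|^2$, and
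$$\sup r_M\lesssim M^{1-2a}.\tag{C.1}$$

**Upper Bound on $D$.** Apply Proposition 1 with $t_n\asymp m_n^{1-2a}$ and select a good realisation. To compare the result with the lower bound, group the indices according to $2^{i-1}<m_n\le2^i$. There are $O(\log2N)$ nonempty groups, and group $i$ contributes $\lesssim2^{i(1-2a)}V(2^i)$.

**Upper Bound on $R$.** Fix $1/2<a'<a<a''$ and put $\eta(t)=\min\{t^{2a'},t^{2a''}\}$. At step $n$ use
$$\phi_j=c\,\eta(j/M_n)^{-1/2}\chi_j,\qquad c^2=1-1/(2a').$$
These features are admissible because $\sum_{j\ge M}(M/j)^{2a'}\le M/c^2$. They give $\mathcal K_n(h)\le c^{-2}\sum_j\hat h_j^2\,\eta(j/M_n)$.

Let $B=\max_mm^{-2a}V(m)$. With the same dyadic groups,
$$\sum_nw_n^2\,\eta(j/M_n)\lesssim\sum_{i\ge0}V(2^i)\,\eta(j2^{-i})\le Bj^{2a}\sum_{i\ge0}(j2^{-i})^{-2a}\eta(j2^{-i})\lesssim Bj^{2a}.$$
The last sum is bounded because its terms decay geometrically on both sides of $2^i=j$. By (A.3), $\mathbb E\,\mathcal E(h)^2\lesssim B\|h\|^2$.

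**Lower Bounds.** Fix $m$. We will find a distribution $\pi$ and $O(m)$ functions $h_j$ such that, for all coefficients $c_j$ and all nodes,
$$\Big\|\sum_jc_jh_j\Big\|^2\lesssim m^{2a-1}\sum_jc_j^2,\qquad\sum_j\mathcal E(h_j)^2\gtrsim V(m).\tag{C.2}$$
This suffices. Taking $c_j=\mathcal E(h_j)$ gives $\mathrm{MMD}^2\gtrsim m^{1-2a}V(m)$. For random nodes, averaging over independent signs shows that some $h=\sum_j\pm h_j$ has $\mathbb E\,\mathcal E(h)^2\gtrsim V(m)$, while $\|h\|^2\lesssim m^{2a}$.

Our functions will be $\psi_j=\beta(q\,\cdot-j)$ and $\psi_j^2$, where $j\in\{0,\dots,q\}^d$ and $q^d\asymp m$. Here $\beta$ is a fixed smooth compactly supported function with values in $[0,1]$. The first part of (C.2) follows from scaling and bounded overlap for integer $s$, and by interpolation for other $s$.

Split $\{n:m_n\le m\}$ into $S_1$, where $W_n\le1/9$, and $S_2$, where $W_n>1/9$. One of these sets carries at least half of $V(m)$.

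*Case $S_1$.* Let $n=\max S_1$, so that $\sum_{i\in S_1}w_i^2\le w_nW_n$. Choose $\beta$ supported in $(-\frac12,\frac12)^d$ with $\beta(0)=1$. Set
$$q=\lceil(33m)^{1/d}\rceil,\qquad K=\lceil32m_n\rceil,\qquad\alpha=w_n/4 .$$
The grid contains at least $K+1$ points, and $8W_n\le K\alpha\le33W_n/4\le1$. Lemma 2 with $G=1$ gives
$$\sum_j\big(\mathcal E(\psi_j)^2+\mathcal E(\psi_j^2)^2\big)\ge\frac K2\Big(\frac\alpha4\Big)^2\ge\frac{w_nW_n}{16}.$$

*Case $S_2$.* Every $n\in S_2$ has $w_n>1/(9m)$. Let $\pi$ be uniform. Choose $\beta$ equal to one on $[-\frac12,\frac12]^d$ and supported in $[-1,1]^d$. With $q=\lceil2(18m)^{1/d}\rceil$ we have $\pi(\psi_j)\le1/(18m)$.

Assign each $n\in S_2$ to one $j$ with $\psi_j(x_n)=1$, and let $\sigma_j$ be the total weight assigned to $j$. If $\sigma_j>0$, then $\mathcal E(\psi_j)\ge\sigma_j/2$. Therefore
$$\sum_j\mathcal E(\psi_j)^2\ge\frac14\sum_j\sigma_j^2\ge\frac14\sum_{n\in S_2}w_n^2 .$$
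In both cases (C.2) holds. ∎

## D Proofs of Theorem 1 and Corollary 1

**1 implies 2.** Take an orthonormal basis of $\mathcal H$ that diagonalises the covariance operator of $\pi$. The countably many basis functions with eigenvalue zero vanish outside a common $\pi$-null set, which we remove from $\mathcal X$. The others give an expansion of $k$ with $\pi(r_M)=\sum_{j\ge M}\varrho_j\lesssim AM^{1-2a}$.

Apply Proposition 1 with $t_n\asymp Am_n^{1-2a}/W_n$. Since $w_n^2/W_n=w_n/m_n$,
$$\mathbb E\,\mathrm{MMD}^2\lesssim A\sum_nw_nm_n^{-2a},\qquad\mathbb E\,\mathcal E(h)^2\lesssim A\|h\|^2\sum_nw_nm_n^{-2a-1}.\tag{D.1}$$
Now use statement 1 with $p=2a$ and $p=2a+1$.

**2 implies 3.** Consider the kernel of Appendix C and any $\pi$. Its integral operator is the sum of a positive operator of rank less than $j$ and a positive operator of trace $\pi(r_j)$. By (C.1),
$$j\varrho_{2j}\le\sum_{i\ge j}\varrho_i\le\pi(r_j)\lesssim j^{1-2a}.$$
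Hence $\varrho_j\le Aj^{-2a}$ with $A$ independent of $\pi$, and statement 2 applies with $d=1$ and $a=s$.

**3 implies 1.** Theorem 2 gives $V(m)\lesssim m^{2s-1}N^{-2s}$. By Cauchy–Schwarz,
$$\sum_{n:\,m_n\le m}w_n\le\sqrt{NV(m)}\lesssim(m/N)^{s-1/2}.$$
Choose $s>p+1/2$. Dyadic grouping then gives
$$\sum_nw_n(N/m_n)^p\lesssim\sum_{i:\,2^i\le2N}(2^i/N)^{s-1/2-p}\lesssim1 .$$

**The Weights $w^\star$.** At least $n^2/(2N)$ indices $i$ satisfy $0\le n-i\le n^2/(2N)$. Each has $i\ge n/2$, so $N/i-N/n\le1$ and $w^\star_i\ge w^\star_n/e$. Thus $m_n\ge n^2/(2eN)$. In particular $w_N^\star=1/m_N\le2e/N$, and so $w_n^\star\le2e^2N^{-1}e^{-N/n}$. It follows that
$$\sum_nw^\star_n(N/m_n)^p\le2e^2(2e)^p\sup_{t\ge1}t^{2p}e^{-t}<\infty .\qquad∎$$

**Proof of Corollary 1.** In both stages, apply Proposition 1 with the trigonometric expansion of Appendix C. This construction is measurable in the target. By (C.1) and $w_n\le1/m_n$, it satisfies (D.1) with $A$ independent of the target.

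Let $\hat J_t$ be the inner sum in (1) and put $Z_t=f(\hat J_t)-f(J(\theta_t))$. Then
$$\hat I-I=\Big(\sum_tw_t^\Theta F(\theta_t)-\mathbb Q(F)\Big)+\sum_tw_t^\Theta Z_t .$$
For the first claim, select realisations with MMD $\lesssim T^{-b}$ in the outer rule and $\lesssim N^{-a}$ in each inner rule. Then use the Lipschitz continuity of $f$.

For the second claim, the first term has root mean square $\lesssim T^{-b-1/2}$. Conditionally on $\theta_{1:T}$, the $Z_t$ are independent with $\mathbb EZ_t^2\lesssim N^{-2a-1}$. Since $\hat J_t$ is conditionally unbiased, Taylor's formula also gives $|\mathbb EZ_t|\lesssim N^{-2a-1}$. Together with $\sum_t(w_t^\Theta)^2\le2e/T$, this proves the bound.

Finally, take $T\asymp\Delta^{-2/(2b+1)}$ and $N\asymp T^{2b/(2a+1)}$. All three terms are $O(\Delta)$ because $2b>b+1/2$, and $NT$ has the stated order. ∎

## E Proof of Theorem 3

Constants depend only on $d$ and $\gamma$, and $\Delta$ is small. Put $G(x)=\exp(-|x|^2/2\gamma^2)$, which takes values in $[\kappa,1]$ with $\kappa=e^{-d/2\gamma^2}$. Then
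$$k=\sum_{\mu\in\mathbb N^d}e_\mu\otimes e_\mu,\qquad e_\mu(x)=\frac{G(x)\,x^\mu}{\gamma^{|\mu|}\sqrt{\mu!}} .$$
We order these functions by total degree and record two consequences.

First, $\sum_{|\mu|\ge p}e_\mu^2\le(d/\gamma^2)^p/p!$. With $p=\lceil3\Lambda\rceil$ and $M=p^d+1\asymp\Lambda^d$, this gives
$$\sup r_M\le\Delta^2/16.\tag{E.1}$$

Second, let $P$ be a polynomial of degree at most $4q$ in each variable, with $|P|\le1$ on the cube. By the Bernstein–Walsh inequality and Cauchy's estimate, its monomial coefficients are at most $C^q$ in absolute value. Thus $\|GP\|\le\exp(C'q\log q)$ for $q\ge2$. Taking $q=\lfloor c\Lambda\rfloor$ with $c$ small, all such $P$ satisfy
$$\|GP\|\le\Delta^{-1/2}.\tag{E.2}$$

**Part 1.** By Tchakaloff's theorem, some positive rule with at most $M$ nodes integrates the constants and the first $M-1$ features exactly. Its MMD is at most $2\sup\sqrt{r_M}\le\Delta$.

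Conversely, let $\pi$ be uniform and $N<q^d$. Some polynomial $P$ of degree less than $q$ in each variable vanishes at the nodes and has $\sup|P|=1$. Expanding in Legendre polynomials gives $\pi(P^2)\ge q^{-2d}$. Testing with $GP^2$ and using (E.2), we get $\mathrm{MMD}\ge\kappa q^{-2d}\Delta^{1/2}>\Delta$.

**Part 2, Upper Bound.** Define weights through $W_n=(1-1/(10M))^{N-n}$ for $1\le n\le N$. They need not be sorted for Proposition 1. For $n\ge2$ we have $m_n=10M$, so $M_n=M$. With $t_1=1$ and $t_n=\Delta^2/16$ for $n\ge2$, we obtain
$$\mathbb E\,\mathrm{MMD}^2\le8w_1^2+\Delta^2/2 .$$
For $N=1+\lceil10M\log(4/\Delta)\rceil\asymp L\Lambda^d$ we have $w_1\le\Delta/4$, so the right side is at most $\Delta^2$.

**Part 2, Lower Bound.** Let $y_1,\dots,y_q$ be the zeros of the Chebyshev polynomial $T_q$. The Hermite–Fejér polynomials
$$H_j(t)=(1-ty_j)\Big(\frac{T_q(t)}{q(t-y_j)}\Big)^2$$
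have degree at most $2q-1$, are nonnegative on $[-1,1]$, sum to one, and satisfy $H_j(y_i)=\delta_{ij}$. Rescale them to $[0,1]$ and take tensor products. This gives points $z_0,\dots,z_K$ and functions $\psi_1,\dots,\psi_K$ as in Lemma 2, with $K=q^d-1\asymp\Lambda^d$. The bound (E.2) applies to each $\psi_j$ and $\psi_j^2$.

Let $w$ be a weight vector with $D(w)\le\Delta$, and put $Y_n=W_n+K\Delta^{1/2}$. Suppose that $Y_{n-1}\le\kappa/8$, and set $\alpha=8Y_{n-1}/(\kappa K)\le1/K$. If $\alpha\le\kappa w_n/4$, then Lemma 2 and (E.2) give $D(w)\ge\kappa\alpha\Delta^{1/2}/4\ge2\Delta$, which is false. Hence $w_n<4\alpha/\kappa$, that is,
$$Y_n\le\Big(1+\frac{32}{\kappa^2K}\Big)Y_{n-1}.$$
The sequence starts at $Y_0=K\Delta^{1/2}$ and ends at $Y_N\ge1$. Considering the first index at which it exceeds $\kappa/8$ gives
$$N\ge\frac{\kappa^2K}{32}\log\frac{\kappa}{8K\Delta^{1/2}}\gtrsim L\Lambda^d .$$

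**Part 3.** For $(p_1,\dots,p_K)\in(0,1/K)^K$, let $\pi$ put mass $p_j$ at $z_j$ and the rest at $z_0$. Let $\hat p_j$ be the sum of the weights placed at $z_j$. Testing with $G\psi_j$ shows that $\mathrm{MMD}\le\Delta$ forces $|\hat p_j-p_j|\le\Delta^{1/2}/\kappa$.

For fixed real weights, the vector $\hat p$ takes at most $(K+1)^N$ values. Comparing volumes,
$$(K+1)^N(2\Delta^{1/2}/\kappa)^K\ge K^{-K}.$$
Hence $N\gtrsim KL/\log(K+1)\asymp\Lambda^{d+1}$. ∎

**Equal Weights in Table 1.** Here $m_n=n$, and the factorial tail bound above shows that $\sum_n\sup r_{M_n}$ is bounded independently of $N$. Proposition 1 gives $D(w)\lesssim1/N$. For the converse, apply Lemma 2 with $n=K=1$, $\alpha=\kappa/(4N)$ and $\psi_1$ equal to the first coordinate function. This gives $D(w)\gtrsim1/N$.
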